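# Twin Centipedes: Knowledge Gain for Arbitrary Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Zvi and Moses showed that nested knowledge of an external input, held by agents at specified times, requires a communication pattern called an uneven centipede, and that common knowledge of it requires an uneven broom. We replace these necessary conditions for one event by necessary and sufficient conditions for every fact about the run. The setting has a discrete global clock, reliable agents following the full-information protocol, and message delays chosen independently within known bounds.

A nested knowledge formula holds exactly when the actual run forms a *twin centipede* with each run in which the fact is false. A fact is common knowledge to a finite group of agent-time nodes exactly when it is implied by the local states of the nodes guaranteed to reach the whole group. Suppose the group has $g\ge2$ nodes and latest time $T$, and every node earlier than $T-d$ has this guarantee, where $d\ge1$. Then mutual knowledge of depth $(2d-1)(g-1)+3$ is already common knowledge. For each $g$ and $d$, no smaller depth works in all networks.

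## 1 Introduction

Ben-Zvi and Moses have developed a theory connecting coordination, knowledge and communication in systems with clocks and bounded message delays [1–4]. In [1] they index knowledge operators by *nodes*, which are agent-time pairs. Their knowledge gain theorems say that nested knowledge of an external input requires an uneven centipede, and common knowledge of it an uneven broom. Converses under full information, and extensions to richer coordination tasks, are also known [3–5].

These theorems concern one kind of fact: that a particular spontaneous event occurred. Actions often depend on other facts, such as that one report overtook another, or that an agent has not received a cancellation. For such facts the centipede theorem fails. Section 5 gives a network in which nested knowledge of a contingent fact is gained although no run contains a centipede for the nodes involved.

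The reason is that agents can also rely on messages that *would have arrived had the fact been false*. The right structure therefore lives in two runs. It consists of two centipedes with a common root, at which the runs differ. One lies in the actual run and serves the outer knowledge operators. The other lies in the run to be excluded and serves the inner operators, in reverse order.

For the full-information protocol in the model of Section 3, which includes that of [1], we prove the following.

- Twin centipedes are necessary and sufficient for any nesting of knowledge and common knowledge operators applied to any fact (Theorem 1). The characterization extends to all negation-free epistemic formulas over arbitrary facts (Theorem 2). The necessity in Theorem 1 carries over to other deterministic protocols.
- For facts in conjunctive normal form, with times written in unary, the condition of Theorem 1 can be decided in polynomial time (Theorem 3). This settles part of the tractability question raised in [1].
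- The common knowledge of a group is exactly the distributed knowledge of its broom nodes (Theorem 4).
- We determine the exact worst-case depth at which mutual knowledge of an arbitrary fact becomes common knowledge (Theorem 5).

As consequences, we describe the optimal response times for the two timed response problems of [1] under arbitrary triggers. We also obtain a sharp error threshold below which randomization does not help a fixed group to coordinate.

Sections 2 and 3 fix the semantics and the model, and Section 4 reviews earlier work. Nested knowledge is treated in Section 5 and common knowledge in Section 6. Section 7 concludes. The Appendix contains the proofs, which do not depend on the cited results.

## 2 Node-based Semantics

We use interpreted systems [9] with the operators of [1]. There is a finite set $\mathbb P$ of agents, and a *node* is a pair $\langle i,t\rangle\in\mathbb P\times\mathbb N$. A *group* is a finite nonempty set of nodes. For $\theta=\langle i,t\rangle$, we write $r(\theta)$ for the local state of $i$ at time $t$ in the run $r$.

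A *fact* $\varphi$ is any set of runs, and $r\vDash\varphi$ means $r\in\varphi$. Every formula of the node-based language of [1] defines a fact.

Write $r\sim_\alpha s$ if $r(\alpha)=s(\alpha)$. For a group $A$, let $\sim_A$ be the equivalence relation generated by the relations $\sim_\alpha$ with $\alpha\in A$. Then:

- $r\vDash K_\alpha\varphi$ iff $s\vDash\varphi$ for all $s\sim_\alpha r$.
- $r\vDash E_A\varphi$ iff $r\vDash K_\alpha\varphi$ for all $\alpha\in A$.
- $r\vDash C_A\varphi$ iff $r\vDash E_A^m\varphi$ for all $m\ge1$. Equivalently, $s\vDash\varphi$ for all $s\sim_A r$.

Since $C_{\{\alpha\}}=K_\alpha$, statements about nested common knowledge include nested knowledge. We identify $\alpha$ with $\{\alpha\}$. Two runs *agree on* a set $Z$ of nodes, written $r\equiv_Z s$, if $r(\theta)=s(\theta)$ for all $\theta\in Z$.

## 3 The Synchronous Model

The agents are joined by a fixed directed network. Each channel $(i,j)$ has an integer lower bound $\min_{ij}\ge1$ and an upper bound $\max_{ij}\ge\min_{ij}$, which is an integer or $\infty$. The context $\gamma^{\mathsf{max}}$ of [1] is the case where all lower bounds are $1$ and all upper bounds are finite. Agents do not fail. Their initial states are fixed, and initial values are treated as inputs at time $0$.

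Under the *full-information protocol*, one message is sent on every channel at every time. A message is identified by its channel and sending time. The message sent on $(i,j)$ at time $t$ has *deadline* $t+\max_{ij}$. A run is specified by:

- an input at each node, taken from a finite set containing the empty input $\bot$ and at least one other value;
- an arrival time in $[t+\min_{ij},\,t+\max_{ij}]$ for each message, where arrival at $\infty$ means that the message is lost.

All combinations of these choices occur. In particular, channels need not be FIFO.

For $\theta=\langle j,t\rangle$, the state $r(\theta)$ consists of $\theta$, the previous state of $j$ if $t>0$, the input at $\theta$, and the messages arriving at $\theta$. Each message carries the state of its sending node.

A delivery before the deadline is *early*. Nonempty inputs and early deliveries are the *nondeterministic events*, and $\mathsf{nd}_r(\theta)$ is the set of those occurring at $\theta$ in $r$. A run is determined by its nondeterministic events.

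Now let $P$ be any deterministic protocol, where a protocol sends at most one message per channel per step. The choices specifying $r$ also specify an execution $P(r)$, if we ignore the arrival times of unsent messages. By induction on time, the local state at $\theta$ in $P(r)$ is a function of $r(\theta)$. Unless such a $P$ is mentioned, knowledge refers to the full-information system.

## 4 Previous Findings

Two relations on nodes underlie the theory.

- *Potential causality* $\rightsquigarrow_r$ [7] is the reflexive transitive closure of the local steps from $\langle i,t\rangle$ to $\langle i,t+1\rangle$ and the steps from the sending node of a message to its receiving node in $r$.
- The *bound guarantee* $\dashrightarrow$ [2] is the reflexive transitive closure of the local steps and the steps from $\langle i,t\rangle$ to $\langle j,t+\max_{ij}\rangle$, for channels with a finite upper bound.

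Under full information, $\theta\dashrightarrow\theta'$ implies $\theta\rightsquigarrow_r\theta'$ in every run. If $\theta\rightsquigarrow_r\theta'$ and $\theta\ne\theta'$, then $\theta$ is strictly earlier than $\theta'$. The *broom nodes* of a group $A$ form the set
$$B(A)=\{\theta:\ \theta\dashrightarrow\alpha\text{ for all }\alpha\in A\},$$
which does not depend on the run.

**Definition 1 (Centipede [1, 4]).** A *centipede* for $\langle A_1,\dots,A_h\rangle$ with root $\theta$ in $r$ is a chain
$$\theta\rightsquigarrow_r\theta_h\rightsquigarrow_r\cdots\rightsquigarrow_r\theta_1\qquad\text{with }\theta_j\in B(A_j)\text{ for all }j.$$
For $h=0$, every node is a root.

We number operators from the outside in, which reverses the indexing of [1]. For singleton groups this is the uneven centipede, and for general groups it is the uneven form of the centibroom of [4]. The theorems we improve are the following.

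**Theorem A ([1, Theorems 5 and 7]).** *In $\gamma^{\mathsf{max}}$, let an external input occur at $\alpha_0$ in $r$, and let $\varphi$ state that it has occurred.*

1. *If $r\vDash K_{\alpha_1}\cdots K_{\alpha_k}\varphi$, then $\alpha_0$ is the root of a centipede for $\langle\alpha_1,\dots,\alpha_k\rangle$ in $r$.*
2. *If $r\vDash C_A\varphi$, then $\alpha_0\rightsquigarrow_r\theta$ for some $\theta\in B(A)$.*

These are synchronous counterparts of the knowledge gain theorem of Chandy and Misra [8]. For a single event and nodes at a common time, Ben-Zvi's thesis proves the converses under full information. It also shows that common knowledge of the event reduces to mutual knowledge of finite depth [3, §§3.9, 4.5, 4.6]. Chapter 7 of the thesis treats another particular kind of fact, an agent's ignorance of an event.

Nested common knowledge of an input is studied in [4]. Gonczarowski [5] uses families of centipedes to obtain optimal responses to an input under arbitrary pairwise timing constraints. Gonczarowski and Moses [6] allow arbitrary triggers, but their condition is an epistemic fixed point rather than a communication pattern. To our knowledge, no earlier work characterizes nested knowledge of arbitrary facts in this model by communication patterns.

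Our proofs borrow several ideas. Lemma 2 extends the pruning of a single run [1, Lemma 3] to several runs, and resembles the fusion of computations in [8]. The counting in Lemma 4 adapts the pigeonhole argument for brooms in [1, 2]. Lemma 3 has the form of the extension property of hyperconvex spaces [13]. Theorem 4 has a precedent in the crash-failure model, where Dwork and Moses [10] relate common knowledge to earlier distributed knowledge.

## 5 Nested Knowledge and Twin Centipedes

Consider a sensor $S$ with channels to agents $1$ and $2$, each with bounds $1$ and $2$. There are no other channels. Call the sensor's time-$0$ message an *all-clear* if the sensor had no input at time $0$. Put $\alpha=\langle1,1\rangle$ and $\beta=\langle2,1\rangle$, and let $\varphi$ say:

*Agent 2 has not received an all-clear by time 1.*

This fact is false in some runs. Let $r$ be a run in which the sensor gets an input at time $0$ and its message reaches agent $1$ at time $1$. Agent $1$ then knows that no all-clear exists, and agent $2$ always knows whether it holds one. Hence $r\vDash K_\alpha K_\beta\varphi$.

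Yet $B(\beta)$ contains only nodes of agent $2$, who has no outgoing channel. So no run contains a centipede for $\langle\alpha,\beta\rangle$, whatever the root.

To see where the knowledge comes from, take any run $s$ in which $\varphi$ is false. The runs $r$ and $s$ differ at $\langle S,0\rangle$, and this node reaches $\alpha$ in $r$ and reaches $\beta$ in $s$. The next definition generalizes this pattern.

**Definition 2 (Twin centipede).** A *twin centipede* for $\langle A_1,\dots,A_k\rangle$ in the pair $(r,s)$ consists of a root $\theta$ with $\mathsf{nd}_r(\theta)\ne\mathsf{nd}_s(\theta)$, an index $0\le h\le k$, and nodes $\theta_j\in B(A_j)$ for $1\le j\le k$, such that
$$\theta\rightsquigarrow_r\theta_h\rightsquigarrow_r\cdots\rightsquigarrow_r\theta_1
\qquad\text{and}\qquad
\theta\rightsquigarrow_s\theta_{h+1}\rightsquigarrow_s\cdots\rightsquigarrow_s\theta_k.$$

**Theorem 1 (Knowledge gain for arbitrary facts).** *Let $A_1,\dots,A_k$ be groups, with $k\ge1$, and let $\varphi$ be any fact. In the full-information system,*
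$$r\vDash C_{A_1}\cdots C_{A_k}\varphi$$
*if and only if, for every run $s\nvDash\varphi$, the pair $(r,s)$ has a twin centipede for $\langle A_1,\dots,A_k\rangle$.*

For facts that do not involve message timing, ordinary centipedes suffice.

**Corollary 1.** *Suppose that $\varphi$ depends only on the inputs. Let $X$ be the set of roots of centipedes for $\langle A_1,\dots,A_k\rangle$ in $r$. Then $r\vDash C_{A_1}\cdots C_{A_k}\varphi$ iff $\varphi$ holds in every run that has the same inputs as $r$ on $X$.*

For example, suppose agent $i$ first receives the input $x$ at $\alpha_0=\langle i,t_0\rangle$, and let $\varphi$ say that $i$ has received $x$ by some fixed time $t\ge t_0$. The condition becomes $\alpha_0\in X$. This recovers both parts of Theorem A and their converses.

For a general protocol $P$, represent each execution as $P(r)$, where $r$ gives every unsent message its deadline as arrival time. Then $\mathsf{nd}_r$ lists the actual nondeterministic events of the execution, and $\rightsquigarrow_r$ is the *syncausality* relation of [2].

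**Corollary 2.** *With this representation, the "only if" direction of Theorem 1 holds in the system of every deterministic protocol.*

Knowledge formulas can also branch, as in $K_\alpha(K_\beta\varphi\vee K_\gamma\psi)$. No further structure is needed for them.

Call a formula *branching* if it is built from facts using $\vee$ and the operators $C_A$. Such a formula has a tree, with a top vertex $o$ and an edge labelled $A$ for each occurrence of $C_A$. The subformula at a vertex $v$ has the form
$$\psi_v=\varphi_v\vee\bigvee_{c\text{ a child of }v}C_{A_c}\psi_c .$$
Here $\varphi_v$ is the disjunction of the facts occurring directly at $v$, and is false if there are none. Call $v$ *marked* if $v=o$ or some fact occurs directly at $v$.

**Theorem 2.** *In the full-information system, a branching formula holds in $r$ if and only if the following is true. Whenever runs $r_v\nvDash\varphi_v$ are chosen at the marked vertices, with $r_o=r$, there are distinct marked vertices $p,q$ such that $(r_p,r_q)$ has a twin centipede for the labels on the path from $p$ to $q$.*

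Knowledge operators and disjunction distribute over conjunction. So every formula built from facts with $\wedge,\vee,K,E$ and $C$ is equivalent to a finite conjunction of branching formulas, and Theorem 2 covers it.

Although Theorem 1 quantifies over all counterexample runs, they need not be enumerated. By an *atom* we mean a fact of the form "the input at $\theta$ is $x$" or "message $\mu$ arrives by time $t$".

**Theorem 3.** *In the full-information system, $r\vDash C_{A_1}\cdots C_{A_k}\varphi$ can be decided in polynomial time when $\varphi$ is given in conjunctive normal form over atoms. The input consists of the network, the set of input values, the groups, $\varphi$, and $r$ up to the latest time in the groups. Times and finite bounds are written in unary.*

We turn to coordination. In *Weakly Timed Response* [1], agents $i_1,\dots,i_k$ perform one response each, at times satisfying $t_{h+1}\ge t_h+\delta_h$ for given integers $\delta_h$. We allow any fact $\varphi$ as the trigger: all responses must occur in runs satisfying $\varphi$, and none in other runs. Solutions are deterministic protocols, compared under the same choices of the environment.

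Let $\tau_h(r)$ be the least $t$ such that all times in the sequence
$$\langle i_h,t\rangle,\ \langle i_{h-1},t-\delta_{h-1}\rangle,\ \dots,\ \langle i_1,t-\delta_{h-1}-\dots-\delta_1\rangle$$
are nonnegative, and $(r,s)$ has a twin centipede for this sequence for every $s\nvDash\varphi$. Put $\tau_h(r)=\infty$ if there is no such $t$. Combining Theorem 1 with the reduction of coordination to knowledge used in [1, 6] gives the following.

**Corollary 3.** *Weakly Timed Response with trigger $\varphi$ is solvable iff $\tau_k(r)<\infty$ whenever $r\vDash\varphi$. In that case, performing each response $h$ at time $\tau_h(r)$ is a solution, and no solution performs any response earlier in any run.*

## 6 Common Knowledge and Its Exact Depth

Nested knowledge can arise without centipedes. Common knowledge, in contrast, always comes from the broom nodes, whatever the fact.

**Theorem 4 (Common knowledge gain for arbitrary facts).** *In the full-information system, for every group $A$, we have $r\sim_A s$ iff $r\equiv_{B(A)}s$. Hence $r\vDash C_A\varphi$ iff $\varphi$ holds in every run that agrees with $r$ on $B(A)$.*

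The proof bounds the length of twin centipedes that avoid $B(A)$, and the bound is exact.

Let $T$ be the latest time of a node of $A$. For an integer $d\ge1$, say that $A$ has *lag at most $d$* if every node earlier than $T-d$ belongs to $B(A)$. This always holds for $d=\max(T,1)$. If the network, weighted by its upper bounds, has finite diameter $\Delta$, and the times in $A$ differ by at most $\sigma$, then it holds for $d=\max(\Delta+\sigma-1,\,1)$, independently of $T$.

**Theorem 5 (Exact depth).** *Let $g\ge2$ and $d\ge1$, and put*
$$M=(2d-1)(g-1)+3.$$
*The following hold under the full-information protocol.*

1. *Let $A$ have $g$ nodes and lag at most $d$, and let $\alpha_1,\alpha_2,\dots$ list its nodes cyclically. For every fact $\varphi$, the formulas $C_A\varphi$, $E_A^M\varphi$ and $K_{\alpha_1}\cdots K_{\alpha_M}\varphi$ are equivalent.*
2. *There is a network in $\gamma^{\mathsf{max}}$ with the following property. For every $T\ge d$ there are a group $A$ of $g$ nodes at time $T$ with lag at most $d$, a fact $\varphi$, and a run $r$ such that $r\vDash E_A^{M-1}\varphi\wedge\neg C_A\varphi$.*

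In *Tightly Timed Response* [1], the response times must satisfy $t_h-t_{h'}=\delta_h-\delta_{h'}$. Normalize so that $\min_h\delta_h=0$. The responses must then occur at one of the groups $A^t=\{\langle i_h,t+\delta_h\rangle:1\le h\le k\}$ with $t\ge0$.

Again allow any trigger $\varphi$. Let $\tau(r)$ be the least $t$ such that $\varphi$ holds in every run agreeing with $r$ on $B(A^t)$, or $\infty$ if there is none.

**Corollary 4.** *Tightly Timed Response with trigger $\varphi$ is solvable iff $\tau(r)<\infty$ whenever $r\vDash\varphi$. In that case, responding at $A^{\tau(r)}$ is a solution, and no solution responds earlier in any run.*

For a fixed group, the broom nodes remain decisive even if a small probability of error is allowed. In a *randomized rule*, each $\alpha\in A$ decides whether to respond from $r(\alpha)$ and a shared random seed independent of the run. The rule *separates* a set $Y$ of runs from a set $N$ if, with probability one, all of $A$ respond in each run of $Y$ and none respond in each run of $N$.

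The next corollary applies the argument of Varghese and Lynch [11] to Theorem 5. An epistemic account of that argument appears in [12].

**Corollary 5.** *Let $A$ and $M$ be as in Theorem 5(1). Suppose a randomized rule separates $Y$ from $N$, and in every run the nodes of $A$ disagree with probability less than $1/(M-1)$. Then some deterministic rule, depending only on the states at $B(A)$, separates $Y$ from $N$ without any disagreement. For every $g\ge2$ and $d\ge1$, this becomes false if "less than" is replaced by "at most".*

## 7 Conclusions

Centipedes and brooms describe how knowledge of a single event is gained. Under full information, twin centipedes describe nested knowledge of every fact, and the states of the broom nodes determine everything that is commonly known. Comparing the two structures gives the exact worst-case depth at which the knowledge hierarchy collapses.

The sufficiency proofs use full information and the independence of the environment's choices. We have not treated agent failures, correlated delays, or systems without a global clock. Theorem 3 does not cover the full node-based language.

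## Appendix A: Proofs

A set $Z$ of nodes is a *cone* if $\theta'\dashrightarrow\theta\in Z$ implies $\theta'\in Z$. It is *$r$-closed* if $\theta'\rightsquigarrow_r\theta\in Z$ implies $\theta'\in Z$. Every $r$-closed set is a cone, and so is every $B(A)$. We apply Definitions 1 and 2 also to sequences of cones, by requiring $\theta_j\in Z_j$ in place of $\theta_j\in B(A_j)$.

**Lemma 1.**

(a) *If $r(\theta)=s(\theta)$, then $r(\theta')=s(\theta')$ and $\mathsf{nd}_r(\theta')=\mathsf{nd}_s(\theta')$ for every $\theta'\rightsquigarrow_r\theta$. In particular, $\sim_\alpha$ equals $\equiv_{B(\alpha)}$.*

(b) *Let $Z$ be a cone. Then $r\equiv_Z s$ provided that each $\theta\in Z$ satisfies one of the following:*

- *$r(\theta)=s(\theta)$;*
- *$\mathsf{nd}_r(\theta)=\mathsf{nd}_s(\theta)$, and every message delivered early at $\theta$ was sent from $Z$.*

*Proof.* (a) The state at $\theta$ records the input, the arriving messages, the states of their senders, and the agent's previous state. Iterate backwards along a chain from $\theta'$ to $\theta$. For the last assertion, note that $\alpha\in B(\alpha)$ and that $\theta\rightsquigarrow_r\alpha$ for all $\theta\in B(\alpha)$.

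(b) We use induction on time. Let $\theta=\langle j,t\rangle\in Z$ satisfy the second alternative. If $t>0$, then $\langle j,t-1\rangle\in Z$. So $j$ has the same previous state in both runs, and has received the same messages before time $t$.

The messages that arrive at $\theta$ without being early are those addressed to $j$, with deadline $t$, that have not arrived before. They are therefore the same in both runs. Their sending nodes $\theta'$ satisfy $\theta'\dashrightarrow\theta$, and so lie in $Z$.

The input and the early messages at $\theta$ are the same by assumption, and the senders of the early messages also lie in $Z$. All senders are earlier than $t$, so their states agree by induction. Thus $r(\theta)=s(\theta)$. ∎

**Lemma 2 (Gluing).** *Let $(r_p,X_p)_{p\in S}$ be a family in which each $X_p$ is $r_p$-closed. Suppose that $\mathsf{nd}_{r_p}=\mathsf{nd}_{r_q}$ on $X_p\cap X_q$ for all $p,q$. Then there is a run $u$ that agrees with each $r_p$ on $X_p$ and has no nondeterministic events outside $\bigcup_pX_p$.*

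*Proof.* Assign the events $\mathsf{nd}_{r_p}(\theta)$ to each $\theta\in X_p$, and no events to the remaining nodes. This is well defined by hypothesis. Each node gets at most one input, and each early delivery respects the bounds of its channel.

No message is delivered twice. Indeed, suppose $\mu$ is early at $\langle j,a\rangle\in X_p$ in $r_p$ and at $\langle j,b\rangle\in X_q$ in $r_q$, with $a\le b$. Then $\langle j,a\rangle\in X_p\cap X_q$. So $r_q$ also delivers $\mu$ at time $a$, and $a=b$.

Giving every other message its deadline therefore defines a run $u$. Since $X_p$ is $r_p$-closed, the messages delivered early in $X_p$ were sent from $X_p$. Lemma 1(b) gives $u\equiv_{X_p}r_p$. ∎

The next lemma is the main step. It says that twin centipedes are the only obstruction to filling in intermediate runs.

**Lemma 3 (Extension).** *Let $H$ be a finite tree whose edges are labelled by cones. Let a run $r_p$ be given for each vertex $p$ in a set $S$. The following are equivalent.*

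1. *There are runs $u_v$, one for each vertex, such that $u_p=r_p$ for $p\in S$, and $u_v\equiv_Z u_{v'}$ for each edge $vv'$ with label $Z$.*
2. *For no distinct $p,q\in S$ does $(r_p,r_q)$ have a twin centipede for the labels on the path from $p$ to $q$.*

*Proof.* For $p\in S$ and a vertex $v$, let $X_{p,v}$ be the set of roots in $r_p$ of centipedes for the labels on the path from $p$ to $v$. This set is $r_p$-closed, and $X_{p,p}$ contains all nodes.

If the edge $vv'$ has label $Z$, and $v'$ is farther from $p$ than $v$ is, then Definition 1 gives
$$X_{p,v'}=\{\theta:\ \theta\rightsquigarrow_{r_p}\theta'\text{ for some }\theta'\in X_{p,v}\cap Z\}.\tag{1}$$
Hence $X_{p,v}\cap Z\subseteq X_{p,v'}\subseteq X_{p,v}$. So the sets $X_{p,v}$ shrink as $v$ moves away from $p$. Moreover, for every edge $vv'$ with label $Z$, in either orientation,
$$X_{p,v}\cap Z=X_{p,v'}\cap Z.\tag{2}$$
By Definition 2, statement 2 says that
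$$\mathsf{nd}_{r_p}=\mathsf{nd}_{r_q}\quad\text{on }X_{p,c}\cap X_{q,c}\tag{3}$$
for all $p,q\in S$ and every vertex $c$ on the path between them.

*1 implies 2.* We show that $u_v$ agrees with $r_p$ on $X_{p,v}$, by induction on the distance from $p$ to $v$. This is clear for $v=p$. In the situation of (1), the runs $u_{v'}$, $u_v$ and $r_p$ agree on $X_{p,v}\cap Z$. Lemma 1(a) extends the agreement of $r_p$ and $u_{v'}$ to $X_{p,v'}$.

Thus $r_p$ and $r_q$ both agree with $u_c$ on $X_{p,c}\cap X_{q,c}$, which gives (3).

*2 implies 1.* Fix a vertex $v$. For $p,q\in S$, let $c$ be the vertex nearest to $v$ on the path from $p$ to $q$. Then $X_{p,v}\subseteq X_{p,c}$ and $X_{q,v}\subseteq X_{q,c}$. By (3), the family $(r_p,X_{p,v})_{p\in S}$ satisfies the hypothesis of Lemma 2. Let $u_v$ be the resulting run. For $p\in S$ we have $u_p=r_p$, because $X_{p,p}$ contains all nodes.

Consider an edge $vv'$ with label $Z$, and a node $\theta\in Z$. If $\theta\in X_{p,v}$ for some $p$, then $\theta\in X_{p,v'}$ by (2), and
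$$u_v(\theta)=r_p(\theta)=u_{v'}(\theta).$$
Otherwise, by (2), $\theta$ lies in none of the sets $X_{p,v}$ and $X_{p,v'}$. Then neither $u_v$ nor $u_{v'}$ has a nondeterministic event at $\theta$. Lemma 1(b) gives $u_v\equiv_Z u_{v'}$. ∎

**Lemma 4.** *Let $A$, $M$ and $\alpha_1,\alpha_2,\dots$ be as in Theorem 5(1). If $r\equiv_{B(A)}s$, then there are runs*
$$r=u_0\sim_{\alpha_1}u_1\sim_{\alpha_2}\cdots\sim_{\alpha_M}u_M=s.$$

*Proof.* By Lemma 1(a), and Lemma 3 applied to a path, it suffices to show that $(r,s)$ has no twin centipede for $\langle\alpha_1,\dots,\alpha_M\rangle$. Suppose it has one, with root $\theta$, index $h$ and nodes $\theta_1,\dots,\theta_M$.

None of $\theta,\theta_1,\dots,\theta_M$ lies in $B(A)$. Otherwise $r$ and $s$ would agree at that node, and Lemma 1(a), applied along the chain in $r$ or in $s$, would give $\mathsf{nd}_r(\theta)=\mathsf{nd}_s(\theta)$. So all these nodes have time at least $T-d$. They have time at most $T$ because $\theta_j\dashrightarrow\alpha_j$.

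Partition the indices $1,\dots,M$ into the following blocks, some of which may be empty.

- The central block contains all $j$ such that $\theta_j$ has time $T-d$. Each such $\theta_j$ equals $\theta$.
- For each $t$ with $T-d<t\le T$, one block contains the $j\le h$ such that $\theta_j$ has time $t$, and another contains the $j>h$ with this property.

The times of the $\theta_j$ are nonincreasing for $j\le h$ and nondecreasing for $j>h$. Causally related nodes with equal times coincide. Hence each block is an interval of indices on which $\theta_j$ is constant.

Any $g$ consecutive terms $\alpha_j$ exhaust $A$, so a block with $g$ or more indices would have its node in $B(A)$. Thus each block has at most $g-1$ indices.

Each of the two blocks of time $T$ has at most one index. Indeed, at time $T$ the relation $\theta_j\dashrightarrow\alpha_j$ forces $\theta_j=\alpha_j$, whereas $\alpha_j\ne\alpha_{j+1}$.

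There are $2d-1$ other blocks. Therefore $M\le(2d-1)(g-1)+2$, a contradiction. ∎

**Proof of Theorem 4.** For $\alpha\in A$ we have $B(A)\subseteq B(\alpha)$. By Lemma 1(a), each step $\sim_\alpha$ preserves the states on $B(A)$. So $r\sim_A s$ implies $r\equiv_{B(A)}s$. The converse is Lemma 1(a) if $|A|=1$, and Lemma 4 with $d=\max(T,1)$ otherwise. ∎

**Proof of Theorem 1.** The formula fails in $r$ iff there is a chain
$$r=u_0\sim_{A_1}u_1\sim_{A_2}\cdots\sim_{A_k}u_k=s$$
with $s\nvDash\varphi$. By Theorem 4, $\sim_{A_j}$ is agreement on the cone $B(A_j)$. Apply Lemma 3 to the path with labels $B(A_1),\dots,B(A_k)$, with $r$ and $s$ at its ends. It shows that a chain from $r$ to $s$ exists iff $(r,s)$ has no twin centipede for $\langle A_1,\dots,A_k\rangle$. ∎

**Proof of Corollary 1.** Suppose the inputs on $X$ force $\varphi$. Then every $s\nvDash\varphi$ differs from $r$ in the input at some $\theta\in X$. This gives a twin centipede with $h=k$, and Theorem 1 applies.

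Conversely, suppose some run falsifies $\varphi$ and has the same inputs as $r$ on $X$. Let $s$ have the inputs of that run, and let its early deliveries be exactly those of $r$ at nodes of $X$. Then $s\nvDash\varphi$, and $\mathsf{nd}_s=\mathsf{nd}_r$ on $X$. A twin centipede in $(r,s)$ must therefore have a root $\theta\notin X$.

Since $X$ is $r$-closed, no message sent from outside $X$ is early in $s$. So a causal step in $s$ from a node outside $X$ is a $\dashrightarrow$ step. It also ends outside $X$, because $X$ is a cone. It follows that $\theta\dashrightarrow\theta_j$, and hence $\theta\in B(A_j)$, for all $j>h$.

Replacing these $\theta_j$ by $\theta$ gives a centipede for $\langle A_1,\dots,A_k\rangle$ in $r$ with root $\theta$. This contradicts $\theta\notin X$. So $(r,s)$ has no twin centipede, and the formula fails by Theorem 1. ∎

**Proof of Corollary 2.** Suppose $P(s)\nvDash\varphi$ and $(r,s)$ has no twin centipede. The proof of Theorem 1 gives a chain $r\sim_{A_1}\cdots\sim_{A_k}s$. If $u\sim_\alpha u'$, then $P(u)$ and $P(u')$ have the same local state at $\alpha$. The chain therefore maps to such a chain from $P(r)$ to $P(s)$, and the formula fails in $P(r)$. ∎

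**Proof of Theorem 2.** By induction on the tree, the formula fails in $r$ iff there are runs $u_v$ at all vertices such that $u_o=r$, each $u_v\nvDash\varphi_v$, and $u_v\sim_{A_c}u_c$ for every child $c$ of $v$. At unmarked vertices the condition $u_v\nvDash\varphi_v$ is automatic. Now apply Theorem 4 and Lemma 3, with $S$ the set of marked vertices. ∎

**Proof of Theorem 3.** The operators distribute over conjunction, so we may assume that $\varphi$ is a single clause. We use fixed-point propagation, as for Horn constraints.

For a run $s$, let $W(s)$ be the set of nodes that, for some $0\le h\le k$, are roots both for $\langle A_1,\dots,A_h\rangle$ in $r$ and for $\langle A_k,\dots,A_{h+1}\rangle$ in $s$. Call $s$ a *witness* if $s\nvDash\varphi$ and $\mathsf{nd}_s=\mathsf{nd}_r$ on $W(s)$. By Theorem 1, the formula fails iff a witness exists.

The set $W(s)$ depends on $s$ only through its arrival times, and can only grow when these are made earlier. Its nodes have time at most $T$, the latest time in the groups.

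For a set $X$ of nodes of time at most $T$, let
$$Q(X)=\{s:\ s\nvDash\varphi\text{ and }\mathsf{nd}_s=\mathsf{nd}_r\text{ on }X\}.$$
Since $\neg\varphi$ is a conjunction of literals, $Q(X)$ is defined by separate constraints on each input and each arrival time. The set of arrival times allowed for a message is finite or contains $\infty$. So if $Q(X)$ is nonempty, it has a member $s_X$ in which every message arrives as late as $Q(X)$ permits.

Start with $X=\emptyset$ and repeat the following steps.

1. If $Q(X)=\emptyset$, report that the formula holds.
2. Otherwise, if $W(s_X)\subseteq X$, report that it fails.
3. Otherwise, replace $X$ by $X\cup W(s_X)$.

Every witness belongs to $Q(X)$ throughout. This is true initially. If a witness $s$ lies in $Q(X)$, its messages arrive no later than those of $s_X$. Then $W(s_X)\subseteq W(s)$, and so $s\in Q(X\cup W(s_X))$. Step 1 is therefore correct. Step 2 is correct because there $s_X$ is itself a witness.

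The set $X$ grows at most $|\mathbb P|(T+1)$ times. Each iteration examines only the inputs and messages up to time $T$ and those named in the clause. The sets $B(A_j)$ and $W(s_X)$ are computed by graph reachability, using the recursion (1). The total time is polynomial. ∎

**Proof of Corollary 3.** Define
$$\psi_1(t)=K_{\langle i_1,t\rangle}\varphi,\qquad \psi_h(t)=K_{\langle i_h,t\rangle}\psi_{h-1}(t-\delta_{h-1}),$$
with $\psi_h(t)$ false for $t<0$. By Theorem 1, $\tau_h(r)$ is the least $t$ with $r\vDash\psi_h(t)$.

Suppose a solution performs response $h$ by time $t$ in $r$. It then does so in every run $s\sim_{\langle i_h,t\rangle}r$. Each such $s$ satisfies $\varphi$ and, if $h>1$, has response $h-1$ performed by time $t-\delta_{h-1}$. Induction on $h$ gives $r\vDash\psi_h(t)$. This proves necessity and the lower bound on response times.

Conversely, $\psi_h(t)$ implies $\varphi$, and for $h>1$ it implies $\psi_{h-1}(t-\delta_{h-1})$. So all $\tau_h$ are infinite in untriggered runs. If $\tau_k$ is finite, then all $\tau_h$ are finite and $\tau_h\ge\tau_{h-1}+\delta_{h-1}$. Since agents recall their earlier states, whether $\tau_h(r)=t$ is determined by the state at $\langle i_h,t\rangle$. Responding at these times is therefore a solution. ∎

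**Proof of Theorem 5.** (1) By definition, $C_A\varphi$ implies $E_A^M\varphi$, which implies $K_{\alpha_1}\cdots K_{\alpha_M}\varphi$. If the last formula holds in $r$, then by Lemma 4, $\varphi$ holds in every $s\equiv_{B(A)}r$. Theorem 4 gives $r\vDash C_A\varphi$.

(2) Take the complete directed network on agents $a_1,\dots,a_g,b_1,\dots,b_g$, with all lower bounds equal to $1$. The channel $(b_j,a_i)$ has upper bound $1$ when $i\ne j$. Every other channel has upper bound $d+1$. Let $A=\{\langle a_i,T\rangle:1\le i\le g\}$.

Every node earlier than $T-d$ lies in $B(A)$. From a node of time at least $T-d$, a chain of guarantees ending by time $T$ can use only channels of bound $1$. Such a chain cannot lead from $b_j$ to $a_j$, or from $a_j$ to another agent. So $B(A)$ consists exactly of the nodes earlier than $T-d$.

Call a run *fast* if every message sent at a time in $[T-d,\,T-1]$ arrives in one step. Let $\varphi$ say that the run is not fast, or that some $b_j$ receives a nonempty input at time $T-d$. Let $r$ be a fast run in which every $b_j$ receives such an input.

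Deleting these inputs gives a run that falsifies $\varphi$ and agrees with $r$ on $B(A)$. By Theorem 4, $r\nvDash C_A\varphi$.

Now take any $s\nvDash\varphi$, and any sequence of $M-1=(2d-1)(g-1)+2$ nodes of $A$. We construct a twin centipede for this sequence in $(r,s)$.

Set aside the first and last terms. Cut the remaining terms into $2d-1$ consecutive blocks of length $g-1$, indexed by $c=-(d-1),\dots,d-1$. Block $c$ omits some node $\langle a_{j(c)},T\rangle$. Assign to every term of this block the node
$$\eta_c=\langle b_{j(c)},\ T-d+|c|\rangle.$$
This node has time at most $T-1$, so $\eta_c\dashrightarrow\alpha$ for every term $\alpha$ of the block. Assign the first and last terms to themselves.

Both $r$ and $s$ are fast. So in both runs, each node of time $t\in[T-d,\,T-1]$ causally precedes every node of time $t+1$. The assigned nodes thus form a chain from $\eta_0$ to the first term in $r$, and a chain from $\eta_0$ to the last term in $s$. Finally, $\eta_0$ has a nonempty input in $r$ and none in $s$. This is a twin centipede with root $\eta_0$, where $h$ is the last index of block $0$.

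By Theorem 1, every nesting of $M-1$ operators $K_\alpha$ with $\alpha\in A$, applied to $\varphi$, holds in $r$. Hence $r\vDash E_A^{M-1}\varphi$. ∎

**Proof of Corollary 4.** Fix a solution and a time $t$. The runs in which it performs each response $h$ at time $t+\delta_h$ all satisfy $\varphi$. This set of runs is closed under $\sim_\alpha$ for $\alpha\in A^t$, since one response time determines the others. So $C_{A^t}\varphi$ holds in each of these runs, and Theorem 4 gives $\tau\le t$ there. This proves necessity and the lower bound.

Conversely, the sets $B(A^t)$ increase with $t$. So whether $\tau(r)=t$ is determined by the states on $B(A^t)$. By Lemma 1(a), it is then determined by the state at any one node of $A^t$. Also, $\tau(r)<\infty$ implies $r\vDash\varphi$. Hence responding at $A^{\tau(r)}$ is a solution whenever $\tau$ is finite in all triggered runs. ∎

**Proof of Corollary 5.** Suppose that some $r\in Y$ and $s\in N$ agree on $B(A)$, and take the runs $u_0,\dots,u_M$ of Lemma 4. For a fixed seed, $\alpha_j$ makes the same decision $y_j$ in $u_{j-1}$ and in $u_j$.

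Almost surely $y_1$ is to respond and $y_M$ is not to. Then $y_j\ne y_{j+1}$ for some $1\le j\le M-1$, which is a disagreement in $u_j$. So the disagreement probabilities in $u_1,\dots,u_{M-1}$ sum to at least $1$, contrary to the hypothesis.

Hence no run of $Y$ agrees on $B(A)$ with a run of $N$. The required rule is to respond iff the states on $B(A)$ are those of some run in $Y$. Each node of $A$ can apply this rule by Lemma 1(a).

For sharpness, take $A$, $r$ and $\varphi$ from Theorem 5(2), with $Y=\{r\}$ and $N$ the set of runs falsifying $\varphi$. Some run of $N$ agrees with $r$ on $B(A)$, so the conclusion of the corollary fails.

Choose $J$ uniformly from $\{1,\dots,M-1\}$, and let $\alpha$ respond iff $K_\alpha E_A^{J-1}\varphi$ holds, where $E_A^0\varphi=\varphi$. This rule separates $Y$ from $N$. A disagreement requires $E_A^{J-1}\varphi\wedge\neg E_A^J\varphi$, and in a given run this holds for at most one value of $J$. Its probability is therefore at most $1/(M-1)$. ∎
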